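# A SHORT PROOF OF CONSISTENCY IN BOUNDARY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mu (2015) estimates the boundary between two regions of distinct means on a lattice by maximizing a criterion function over a Vapnik–Chervonenkis (VC) class. The main theorem there asserts that the criterion converges uniformly under spatially correlated noise, so that the maximizer is consistent. As printed, the theorem fails for certain Borel regions, even without noise. We prove the uniform convergence in every case in which it is true: under Mu's assumptions, it holds if and only if it holds for noiseless data. Consistency of the boundary estimate and of the two means then follows. The proof has three short lemmas and imports nothing from empirical process theory. The centered noise needs only a common finite variance and correlations that tend to zero with distance, at any rate. We also show that Mu's $O(n^2)$ thresholding algorithm can be inconsistent, and that block averaging makes it consistent when the true boundary has area zero.

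## 1. INTRODUCTION

Maps of rainfall, crop yield or disease incidence often show a region where measurements run higher than elsewhere. The simplest statistical model of such a map has two mean levels separated by a change-curve, and the first question about an estimate of that curve is whether it is consistent.

Let $\Omega=(0,1]^2$ and $J_n=\{(i/n,j/n):1\le i,j\le n\}$. At each node $s\in J_n$ we observe

$$Y_s=\mu_s+\epsilon_s,\qquad \mu_s=\begin{cases}\mu_1,&s\in\theta_0,\\ \mu_2,&s\in\theta_0^c,\end{cases}$$

where $\theta_0\subset\Omega$ is unknown. We name the regions so that $\kappa=\mu_1-\mu_2>0$. Throughout, the noise satisfies the following condition.

**(N)** $E\epsilon_s=0$, $\operatorname{var}\epsilon_s=\sigma^2<\infty$, and $|\operatorname{cov}(\epsilon_s,\epsilon_t)|\le\sigma^2|\rho(n\|s-t\|)|$, where $\sigma$ and $\rho$ do not depend on $n$, and $\rho(d)\to0$ as $d\to\infty$.

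Mu [7] assumes in addition strict stationarity and $\rho(d)=o(d^{-2})$. The main result of [7], Theorem 3.6.1, is the uniform convergence of a criterion function. From it are derived the consistency of the maximizer and, in Theorem 3.6.2, that of the estimated means and variance.

These statements need a correction, because the nodes lying in a Borel set may say nothing about its area (Example 3.2.1). For the uniform convergence we add a deterministic condition, RC4, which is both necessary and sufficient. It holds for the circles, ellipses and polygons considered in [7], and it follows from the approximation property on which the proof in [7] relies. Under RC4, Theorems 3.5.1 and 3.5.2 below give all the conclusions just listed. As in [7], the variance estimate needs a further assumption on the squared noise.

Two choices make the proof short. We write the criterion as a covariance, which is linear in the data and has no denominators. We also approximate candidates in the counting measure of the lattice. The Cauchy–Schwarz inequality then bounds the approximation error for all candidates at once, whatever the dependence in the noise.

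## 2. LITERATURE REVIEW

### 2.1. Change-curve detecting methods

Carlstein & Krishnamoorthy [4] estimate a boundary from independent observations by maximizing a criterion over a class of candidates. Müller & Song [8] maximize over unions of cubes of aggregated pixels, a device we borrow in §3.6. Su, Chen & Wang [11] obtain a convergence rate for a related estimator over VC classes, under independent Gaussian noise. Bonnerjee, Karmakar & Michailidis [3] allow dependence, for rectangular regions and under a maximal inequality with more than two moments. These results do not cover (N).

The proof in [7] passes through six lemmas and imports two theorems: a covering number bound and the Glivenko–Cantelli property of VC classes. The second is quoted from the theory of independent samples, so it does not by itself control correlated noise. The proof below uses neither import. It also dispenses with approximation by pixels, estimates of ratios, and summability of the correlations.

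### 2.2. Uniform laws of large numbers

Bass & Pyke [2] prove a uniform law for set-indexed sums of independent, identically distributed variables under a condition on the boundaries of the sets. Adams & Nobel [1] extend the Glivenko–Cantelli property of VC classes to ergodic sampling. Here the locations are deterministic, which permits a much lighter argument than theirs.

Our ingredients are classical, and our contribution is their assembly for this problem. The trace count in §3.3 is due to Vapnik & Chervonenkis [13], Sauer [9] and Shelah [10]. The random sampling argument that follows it is Dudley's [5]. Combining a finite cover with the Cauchy–Schwarz inequality is familiar from least squares theory; see Jennrich [6]. The passage from the criterion to its maximizer is the usual one for M-estimators [12, §5.2]. All of these steps are proved below.

## 3. BOUNDARY ESTIMATE

### 3.1. Boundary candidates

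Let $\lambda$ be Lebesgue measure and $\sharp_n$ the uniform probability measure on $J_n$. The *trace* of a set $\theta$ on a finite set $X$ is $\theta\cap X$. A class *shatters* $X$ if every subset of $X$ is a trace of one of its members. As in [7], $\theta_0$ belongs to a class $\Theta$ with the following properties.

**RC1:** The members of $\Theta$ are Borel subsets of $\Omega$.

**RC2:** $\Theta$ is a VC class: for some integer $v$, it shatters no set of $v+1$ points.

**RC3:** For some $a>0$, every $\theta\in\Theta$ satisfies $a<\lambda(\theta)<1-a$.

The error of an estimate $\theta$ is

$$\operatorname{err}(\theta)=\lambda(\theta\Delta\theta_0)\wedge\lambda(\theta^c\Delta\theta_0).$$

Neither this error nor the criterion functions below distinguish $\theta$ from $\theta^c$, so we take $\Theta$ to be closed under complements. Adjoining complements at most doubles the number of traces, and therefore preserves RC2 by the polynomial count in §3.3.

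### 3.2. Criterion function

Let $\bar\mu(\theta)$ be the Lebesgue average of $\mu$ over $\theta$. Let $\bar x_n(\theta)$ be the average of the observations in $\theta$, taken to be $0$ if there are none. The criterion functions of [7] are

$$g(\theta)=\lambda(\theta)\lambda(\theta^c)|\bar\mu(\theta)-\bar\mu(\theta^c)|,\qquad g_n(\theta)=\sharp_n(\theta)\sharp_n(\theta^c)|\bar x_n(\theta)-\bar x_n(\theta^c)|.$$

Since $g_n$ takes finitely many values, it attains its maximum over $\Theta$. Let $\hat\theta_n$ be any measurable choice of maximizer, with its two sides labeled so that $\bar x_n(\hat\theta_n)\ge\bar x_n(\hat\theta_n^c)$.

For a probability measure $Q$ on $\Omega$, the covariance of the indicator of $\theta$ with a function $f$ is

$$D_Q(\theta,f)=\int_\theta\Big(f-\int_\Omega f\,dQ\Big)dQ=Q(\theta^c)\int_\theta f\,dQ-Q(\theta)\int_{\theta^c}f\,dQ. \tag{1}$$

It is linear in $f$ and changes sign when $\theta$ is replaced by $\theta^c$. Writing $D_n$ for $D_{\sharp_n}$, we have $g(\theta)=|D_\lambda(\theta,\mu)|$ and $g_n(\theta)=|D_n(\theta,Y)|$.

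**Lemma 3.2.1.** *For every probability measure $Q$ and Borel set $\theta$,*

$$D_Q(\theta_0,\mu)-D_Q(\theta,\mu)\ \ge\ \kappa\,Q(\theta_0)Q(\theta_0^c)\,Q(\theta\Delta\theta_0).$$

*Proof.* Put $p=Q(\theta_0)$. The function $\mu-\int\mu\,dQ$ equals $\kappa(1-p)$ on $\theta_0$ and $-\kappa p$ elsewhere. The left side is therefore $\kappa(1-p)Q(\theta_0\setminus\theta)+\kappa p\,Q(\theta\setminus\theta_0)$. Both $p$ and $1-p$ are at least $p(1-p)$. □

The next example shows that the theorem of [7] needs a further condition.

**Example 3.2.1.** Let $L$ and $B$ be the left and bottom halves of $\Omega$, and put

$$\theta_0=(L\setminus\mathbb Q^2)\cup(B\cap\mathbb Q^2).$$

The class $\{\theta_0,\theta_0^c,B,B^c\}$ satisfies RC1–RC3. All nodes are rational, so $g_n(\theta_0)=g_n(B)$ for any data. However, $g(\theta_0)=\kappa/4$ and $g(B)=0$. Hence $\sup_\Theta|g_n-g|\ge\kappa/8$ for every $n$. Moreover, the regions $\theta_0$ and $B$ generate the same data while $\operatorname{err}(B)=1/2$, so no estimator is consistent for both.

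Let $g_n^0(\theta)=|D_n(\theta,\mu)|$ be the criterion computed from noiseless data. The missing condition is the following.

**RC4:** $\sup_{\theta\in\Theta}|g_n^0(\theta)-g(\theta)|\to0$.

**Remark.** RC4 is easy to check. Divide $\Omega$ into the $n^2$ half-open square cells whose upper right corners are the nodes. Let $b_n(\theta)$ be the total area of the cells meeting both $\theta$ and $\theta^c$. Then $|\sharp_n(\theta)-\lambda(\theta)|\le b_n(\theta)$ and $b_n(\theta\cap\theta_0)\le b_n(\theta)+b_n(\theta_0)$. Since $D_Q(\theta,\mu)=\kappa\{Q(\theta\cap\theta_0)-Q(\theta)Q(\theta_0)\}$, we obtain

$$\sup_\Theta|g_n^0-g|\le4\kappa\sup_\Theta b_n.$$

For a convex set, the cells in question lie within $\sqrt2/n$ of a curve of length at most $4$, so $b_n=O(1/n)$ uniformly. Thus RC4 holds whenever the candidates are Boolean combinations of a bounded number of convex sets. Lemma 3.1.2 of [7], applied to $\theta$ and $\theta^c$, asserts that $\sup_\Theta b_n\to0$. So RC4 also holds whenever that assertion is valid.

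### 3.3. VC class

Fix an integer $m\ge1$, and put $M=(m+1)^v$ and $\delta_m=2m^{-1}\log M$. Then $\delta_m\to0$ as $m\to\infty$.

**Lemma 3.3.1.** *Under RC2, for every $n$ there is a nonrandom family $F\subseteq\Theta$ of at most $M$ sets such that each $\theta\in\Theta$ satisfies $\sharp_n(\theta\Delta\psi)\le\delta_m$ for some $\psi\in F$.*

*Proof.* First, a class shattering no $v+1$ points has at most $(k+1)^v$ traces on any $k$ points. This is clear if $k=0$ or $v=0$. Otherwise delete a point $x$ and use induction on $k$. There are at most $k^v$ traces on the remaining points. Those that occur both with and without $x$ shatter no $v$ points, since $x$ could be added to a set they shatter. They therefore number at most $k^{v-1}$, and the total is at most $k^v+k^{v-1}\le(k+1)^v$.

Now choose a maximal family $F\subseteq\Theta$ whose distinct members satisfy $\sharp_n(\psi\Delta\psi')>\delta_m$. Maximality gives the approximation property. Suppose $F$ contains $M+1$ sets, and draw $m$ nodes independently and uniformly. A given pair of these sets has the same trace on the drawn nodes with probability less than $e^{-m\delta_m}=M^{-2}$. There are at most $M^2$ pairs. Hence some draw produces $M+1$ distinct traces on at most $m$ points, a contradiction. □

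### 3.4. Spatial autocorrelation

At most $(2R+1)^2$ nodes lie within distance $R/n$ of a given node. Separating near pairs from far pairs, we obtain from (N), for any set $X$ of $k$ nodes,

$$\frac1{k^2}\sum_{s,t\in X}|\operatorname{cov}(\epsilon_s,\epsilon_t)|\le\sigma^2r(k),\qquad r(k)=\inf_{R>0}\Big\{\frac{(2R+1)^2}{k}+\sup_{d>R}|\rho(d)|\Big\}. \tag{2}$$

Here $r(k)$ decreases to $0$ as $k\to\infty$. Define

$$S_n(\theta)=\frac1{n^2}\sum_{s\in\theta\cap J_n}\epsilon_s,\qquad Z_n=\max_{\theta\in\Theta}|S_n(\theta)|,\qquad \|f\|_n^2=\frac1{n^2}\sum_{s\in J_n}f_s^2.$$

**Lemma 3.4.1.** *Under RC2 and* (N), $EZ_n\to0$.

*Proof.* The Cauchy–Schwarz inequality gives $|S_n(\theta)-S_n(\psi)|\le\sharp_n(\theta\Delta\psi)^{1/2}\|\epsilon\|_n$. With $F$ from Lemma 3.3.1, it follows that

$$Z_n\le\sum_{\psi\in F}|S_n(\psi)|+\sqrt{\delta_m}\,\|\epsilon\|_n.$$

We have $E\|\epsilon\|_n^2=\sigma^2$, and $ES_n(\psi)^2\le\sigma^2r(n^2)$ by (2) with $X=J_n$. Therefore

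$$EZ_n\le\sigma M\sqrt{r(n^2)}+\sigma\sqrt{\delta_m}.$$

Let $n\to\infty$ and then $m\to\infty$. □

### 3.5. Consistency of estimator

**Theorem 3.5.1.** *Suppose that $\theta_0\in\Theta$ and that RC1–RC3 and* (N) *hold. Then*

$$\sup_{\theta\in\Theta}|g_n(\theta)-g(\theta)|\xrightarrow{p}0$$

*if and only if RC4 holds. In that case $\operatorname{err}(\hat\theta_n)\xrightarrow{p}0$.*

*Proof.* By (1), for every $\theta\in\Theta$,

$$|D_n(\theta,Y)-D_n(\theta,\mu)|=|\sharp_n(\theta^c)S_n(\theta)-\sharp_n(\theta)S_n(\theta^c)|\le Z_n. \tag{3}$$

Thus $\sup_\Theta|g_n-g_n^0|\le Z_n\xrightarrow{p}0$, which proves the equivalence.

Next apply Lemma 3.2.1, with $Q=\lambda$, to whichever of $\hat\theta_n$ and $\hat\theta_n^c$ makes $D_\lambda(\cdot,\mu)$ nonnegative. Since $g_n(\hat\theta_n)\ge g_n(\theta_0)$,

$$\kappa a^2\operatorname{err}(\hat\theta_n)\le g(\theta_0)-g(\hat\theta_n)\le2\sup_\Theta|g_n-g|.\qquad\square$$

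This completes the proof of the main theorem. For the remaining parameters, put $\hat\mu_1=\bar x_n(\hat\theta_n)$ and $\hat\mu_2=\bar x_n(\hat\theta_n^c)$. Let $\hat\mu$ equal $\hat\mu_1$ on $\hat\theta_n$ and $\hat\mu_2$ elsewhere, and put $\hat\sigma_n=\|Y-\hat\mu\|_n$.

A mean cannot be estimated from a region without nodes, such as $L\setminus\mathbb Q^2$. We therefore require

$$\liminf_{n\to\infty}\sharp_n(\theta_0)\sharp_n(\theta_0^c)>0. \tag{4}$$

This follows from RC3 and RC4, because $g_n^0(\theta_0)=\kappa\,\sharp_n(\theta_0)\sharp_n(\theta_0^c)$ and $g(\theta_0)>0$.

**Theorem 3.5.2.** *Suppose that $\theta_0\in\Theta$ and that RC1–RC3,* (N) *and* (4) *hold. Then $\hat\mu_1\xrightarrow{p}\mu_1$ and $\hat\mu_2\xrightarrow{p}\mu_2$. If the field $\epsilon_s^2-\sigma^2$ also satisfies* (N), *with its own variance and correlation bound, then $\hat\sigma_n^2\xrightarrow{p}\sigma^2$.*

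The last hypothesis is implied by those in [7], namely stationarity, a finite fourth moment, and autocorrelation $d^{-2}$ for the squared noise.

*Proof.* Put $e_n=\sharp_n(\hat\theta_n\Delta\theta_0)$. By our labeling, $\hat\theta_n$ maximizes $D_n(\cdot,Y)$ over $\Theta$. Lemma 3.2.1 with $Q=\sharp_n$, together with (3), gives

$$\kappa\,\sharp_n(\theta_0)\sharp_n(\theta_0^c)\,e_n\le2Z_n,$$

so $e_n\xrightarrow{p}0$. Summing $Y_s-\mu_1$ over the nodes of $\hat\theta_n$ gives

$$\sharp_n(\hat\theta_n)\,|\hat\mu_1-\mu_1|\le\kappa e_n+Z_n.$$

Since $\sharp_n(\hat\theta_n)\ge\sharp_n(\theta_0)-e_n$, condition (4) yields $\hat\mu_1\xrightarrow{p}\mu_1$. The same argument on the complements applies to $\hat\mu_2$. Finally, by the triangle inequality,

$$\big|\hat\sigma_n-\|\epsilon\|_n\big|\le\|\hat\mu-\mu\|_n\le|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|+\kappa\sqrt{e_n}\xrightarrow{p}0,$$

and $\|\epsilon\|_n^2\xrightarrow{p}\sigma^2$ by (2) applied to $\epsilon_s^2-\sigma^2$. □

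### 3.6. Estimation algorithm

This subsection is not needed for the theorems above. In [7], consistency is also claimed for a second estimator, which maximizes $g_n$ over the sets $T_y$ formed by the cells with $Y_s\ge y$. This class depends on the data, so Theorem 3.5.1 does not apply to it. In fact the claim fails.

**Example 3.6.1.** By (1), the best $T_y$ consists of the cells with $Y_s$ above the overall mean $\bar x_n(\Omega)$. Take $\theta_0=L$, $\mu_1=1$, $\mu_2=-1$, and independent $N(0,1)$ noise. Then $\bar x_n(\Omega)\xrightarrow{p}0$. By the law of large numbers, the error tends in probability to $P\{N(0,1)>1\}\approx0.159$.

Averaging before thresholding repairs the algorithm. Choose integers $\ell=\ell_n\to\infty$ with $\ell/n\to0$. Partition $\Omega$ into rectangular blocks of cells, with each side between $\ell$ and $2\ell$ cells long. Let $\check Y_x$ be the average of the observations in the block containing $x$, and put

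$$\check\theta_n=\{x\in\Omega:\check Y_x>\bar x_n(\Omega)\}.$$

Computing this set takes $O(n^2)$ operations and requires no class of candidates.

**Proposition 3.6.1.** *Suppose that* (N) *holds and that $\theta_0$ is a Borel set with $0<\lambda(\theta_0)<1$ and $\lambda(\partial\theta_0)=0$. Then $\lambda(\check\theta_n\Delta\theta_0)\xrightarrow{p}0$, $\bar x_n(\check\theta_n)\xrightarrow{p}\mu_1$ and $\bar x_n(\check\theta_n^c)\xrightarrow{p}\mu_2$.*

*Proof.* Put $W_n=\int_\Omega|\check Y-\mu|\,d\lambda$. A block meeting both regions lies within $3\ell/n$ of the compact null set $\partial\theta_0$. Applying (2) to each block gives

$$EW_n\le\kappa\,\lambda\{x:\operatorname{dist}(x,\partial\theta_0)\le3\ell/n\}+\sigma\sqrt{r(\ell^2)}\to0.$$

Since $\int_\Omega\check Y\,d\lambda=\bar x_n(\Omega)$, formula (1) shows that $\check\theta_n$ maximizes $D_\lambda(\cdot,\check Y)$ over all Borel sets. It also gives $|D_\lambda(\theta,\check Y-\mu)|\le W_n$ for each such set. By Lemma 3.2.1,

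$$\kappa\,\lambda(\theta_0)\lambda(\theta_0^c)\,\lambda(\check\theta_n\Delta\theta_0)\le2W_n\xrightarrow{p}0.$$

Because $\check\theta_n$ is a union of blocks,

$$\lambda(\check\theta_n)\,|\bar x_n(\check\theta_n)-\mu_1|=\Big|\int_{\check\theta_n}(\check Y-\mu_1)\,d\lambda\Big|\le W_n+\kappa\,\lambda(\check\theta_n\Delta\theta_0).$$

As $\lambda(\check\theta_n)\xrightarrow{p}\lambda(\theta_0)>0$, the first mean is consistent. The second is treated in the same way. □

## 4. CONCLUDING REMARKS

The consistency problem of [7] separates into a random part and a deterministic part. The noise is uniformly negligible over any fixed VC class under (N) alone, by one finite cover and a second moment bound. What remains is whether the lattice represents the candidate regions, and for uniform convergence of the criterion RC4 is the exact requirement. We do not claim that RC4 is necessary for consistency of the maximizer, although Example 3.2.1 shows that it cannot simply be dropped. We have not sought optimal rates, and we have not addressed the test for the existence of a boundary in §3.7 of [7].
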